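# Ownership Makes Equational Postconditions Decidable for Affine Rust Programs with Unordered Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial equations of bounded degree that a recursive program satisfies can be computed exactly if its arithmetic is affine, its branches ignore integer data, and it has no pointers. We extend this result to a first-order core of Rust with nested references and arrays of an unknown common length, which may themselves hold references. Indices can be compared for equality but not ordered or stored, whole-array traversals carry no state between elements, and there are no recursive types. We compute all equations of a given degree that hold at exit for every array length. When the degree, the nesting depth and the numbers of lifetimes and index variables in scope are bounded, an equation can be checked in randomized polynomial time. If mutable references may be copied, the problem becomes undecidable. The proof rests on a new structural property of RustHorn's prophecy translation.

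## 1 Introduction

Affine programs are a standard setting in which a static analysis can be exact. Their assignments compute affine functions of integers, and conditions on those integers are replaced by non-deterministic choice. Karr [13] showed how to compute all their affine invariants. Müller-Olm and Seidl [23] extended this to recursive procedures and to polynomial equations of bounded degree. These results concern procedures with finitely many integer variables and no pointers.

We ask whether exactness survives in programs that store unboundedly many pointers. Consider the following Rust function, in which `rand()` and `index()` return an arbitrary Boolean and an arbitrary index.

```rust
fn scatter<const N: usize>(xs: &mut [i64; N], ys: &[i64; N]) {
  let mut ps = xs.each_mut();               // N mutable references
  while rand() { ps.swap(index(), index()); }
  for (p, y) in ps.into_iter().zip(ys) { *p += *y; }
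}
```

It shuffles references to the elements of `xs` and then writes through them. Ignoring overflow, the sum of `xs` grows by the sum of `ys`. We want an algorithm that is guaranteed to find every equation of this kind, for all $N$ at once.

### 1.1 Challenges in Analyzing Stored References

For a fixed $N$, one can put the $N!$ possible values of `ps` into the control state. For unbounded $N$, stored pointers are a classical source of undecidability, even when all branches are non-deterministic [16, 27]. A program can test whether two pointers are equal by writing through one and reading through the other.

RustHorn, by Matsushita, Tsukada and Kobayashi [21], uses ownership to remove pointers. It represents a mutable reference by the current value of its target together with a *prophecy* of the value at release. A program then becomes a system of constrained Horn clauses (CHCs) without a heap. Their experiments indicate that this makes verification easier, but the translation does not itself give a decision procedure.

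In particular, one cannot just run an affine analysis on the clauses. Releasing a reference imposes an equality constraint, and equality guards make affine analysis undecidable in general [22]. Taking affine hulls also loses information. Let `choose` return one of two references $\langle a,a_\circ\rangle$ and $\langle b,b_\circ\rangle$ as $\langle c,c_\circ\rangle$. The affine hull of its relation is given by the single equation

$$(a_\circ-a)+(b_\circ-b)=c_\circ-c.$$

If $a=b=0$ and the caller doubles the chosen target, this equation does not imply $a_\circ=0$.

### 1.2 Our Approach: Give Each Prophecy a Date

**Key Idea.** Along one execution, RustHorn's equations form a linear network. A result is a sum over the paths of this network. A path runs forward in time along current values and backward along prophecies, so it can pass the same moment of the execution many times.

We assign a *date* to every vertex. A prophecy is dated just before the end of its lifetime, and the lender's value just after it. Dates increase along every edge. At a given moment, the date of a vertex depends only on lifetimes, and not on which reference or array element it belongs to. Hence *a path passes each moment a bounded number of times, however many references are alive*.

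An execution can therefore be summarized by a vector in which each coordinate mentions boundedly many array indices. Symmetry between indices then shows that it suffices to consider execution trees whose height is bounded independently of $N$. Finally, an equation $p=0$ holds on those trees exactly when $p^2$ has expectation zero on a random one. For large $N$, this expectation is a computable rational function of $N$.

**Contributions.** We prove the following for the language of §2, which has the restrictions listed in the abstract.

- All polynomial equations of a given degree that hold at exit, for every array length, are computable (Theorem 1(a)).
- For bounded degree, nesting depth, and numbers of lifetimes and index variables in scope, checking an equation is polynomial-time equivalent to arithmetic circuit identity testing. It is thus no harder than for programs without pointers or arrays (Theorem 1(b)).
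- If mutable references are made copyable and nothing else changes, checking is undecidable, even under such bounds (Theorem 2).

Thus uniqueness of mutable references is what makes the problem decidable. The results are theoretical, and we have not implemented the algorithm.

We define the language in §2 and study its networks in §3. We give the algorithm in §4 and the undecidability result in §5. Related work is in §6, and §7 concludes.

## 2 Core Language: Affine COR with Arrays

Our language is based on COR, the calculus of [21]. We remove sums and recursive types, restrict arithmetic, and add arrays. Integers are unbounded. All arrays are indexed by $[N]=\{0,\dots,N-1\}$, where $N\ge1$ is unknown. We call indices *keys*.

### 2.1 Syntax

A program is a finite set of mutually recursive functions. A function has lifetime parameters with ordering constraints, key parameters, value parameters, a result type, and a set of labeled statements. Types and statements are as follows.

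$$
\begin{aligned}
T,U &::= \mathsf{int}\mid T_0\times T_1\mid \mathsf{arr}\,T\mid R_\alpha T
\qquad\qquad R::=\mathsf{mut}\mid\mathsf{immut}\\
S &::= I;\ \mathsf{goto}\,L\ \mid\ \mathsf{goto}\,L_0\ \mathsf{or}\ L_1\ \mid\ \mathsf{if}\ i=j\ \mathsf{goto}\,L_0\ \mathsf{else}\ L_1\ \mid\ \mathsf{return}\,x
\end{aligned}
$$

Here $\alpha$ is a lifetime variable, $i,j$ are key variables, and $I$ is an instruction of Table 1. The types $\mathsf{mut}_\alpha T$ and $\mathsf{immut}_\alpha T$ are mutable and shared references. Keys are not values, so they cannot be stored or borrowed. The function `main` has no parameters and returns a tuple of $m$ integers.

**Table 1.** Instructions. Operands are consumed unless stated otherwise. The coefficients $c_t$ are integers.

| | Instruction | Operands | Results |
|---|---|---|---|
| 1 | $y=c_0+\sum_t c_tx_t$ | $\mathsf{int}$, kept | $\mathsf{int}$ |
| 2 | $y=\mathsf{sum}\,x$ | $\mathsf{arr}\,\mathsf{int}$, kept | $\mathsf{int}$ |
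| 3 | $y=\mathsf{copy}\,x$ | copyable $T$, kept | $T$ |
| 4 | $y={*x}$ | $R_\alpha T$ with $T$ copyable, kept | $T$ |
| 5 | $y=x$ | $T$ | $U$, where $T\le U$ |
| 6 | $y=(x_0,x_1)$ | $T_0$, $T_1$ | $T_0\times T_1$ |
| 7 | $(y_0,y_1)=x$ | $T_0\times T_1$ | $T_0$, $T_1$ |
| 8 | $y=\mathsf{borrow}_\alpha\,x$ | $T$, becomes frozen until $\alpha$ | $\mathsf{mut}_\alpha T$ |
| 9 | $y=\mathsf{share}\,x$ | $\mathsf{mut}_\alpha T$ | $\mathsf{immut}_\alpha T$ |
| 10 | $(y_0,y_1)=\mathsf{split}\,x$ | $R_\alpha(T_0\times T_1)$ | $R_\alpha T_0$, $R_\alpha T_1$ |
| 11 | $y=\mathsf{deref}\,x$ | $\mathsf{mut}_\alpha\mathsf{mut}_\beta T$ or $\mathsf{immut}_\alpha R_\beta T$ | $\mathsf{mut}_\alpha T$ or $\mathsf{immut}_\alpha T$, respectively |
| 12 | $(y_1,\dots,y_r)=x[i_1,\dots,i_r]$ | $R_\alpha\,\mathsf{arr}\,T$ | each $R_\alpha T$ |
| 13 | $y=\mathsf{each}\,x$ | $\mathsf{mut}_\alpha\mathsf{arr}\,T$ | $\mathsf{arr}\,\mathsf{mut}_\alpha T$ |
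| 14 | $\mathsf{swap}({*x},{*y})$ | $\mathsf{mut}_\alpha T$, $\mathsf{mut}_\beta T$, kept | none |
| 15 | $\mathsf{drop}\,x$ | $T$ | none |
| 16 | $y=f\langle\bar\alpha\rangle(\bar\imath;\bar x)$ | parameter types of $f$ | result type of $f$ |
| 17 | $y=\mathsf{par}\,f\langle\bar\alpha\rangle(\bar\imath;\bar z;\bar x)$ | $\bar z$ copyable and kept; $\bar x$ arrays | array of results of $f$ |
| 18 | $\mathsf{pick}\,i$, $\ \mathsf{intro}\,\alpha$, $\ \alpha\le\beta$, $\ \mathsf{now}\,\alpha$ | none | none |

Row 12 takes references to the selected elements, and blocks unless their keys are distinct. Row 13 takes references to all elements. Row 17 computes

$$y[j]=f\langle\bar\alpha\rangle(\bar\imath,j;\ \bar z,\bar x[j])\qquad\text{for every }j\in[N],$$

where each call makes its own non-deterministic choices. The list $\bar x$ may be empty, so $\mathsf{par}$ can create arrays as well as map and zip them. The instruction $\mathsf{pick}\,i$ assigns an arbitrary key to $i$.

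**Expressivity.** Assignment through a reference is a swap with a briefly borrowed temporary. A reborrow is $\mathsf{borrow}$ followed by $\mathsf{deref}$. A loop can produce an arbitrary integer, so `main` can generate arbitrary inputs and remember them. The length $N$ is the sum of an array of ones. A postcondition about all elements of an array is expressed by picking a key just before returning.

### 2.2 Type System

Every label is annotated with a *context*, consisting of:

- a set of key variables;
- a preordered set of lifetime variables, each a parameter or local;
- a set of typed variables, each *active* or *frozen until* a local lifetime.

Types mention only lifetimes in scope. At a function's entry, the context consists of its parameters and their constraints. At a jump, the resulting context must equal that of the target, except that key variables may be forgotten.

A type is *copyable* if every $\mathsf{mut}$ in it lies under an $\mathsf{immut}$. Subtyping is generated by $R_\alpha T\le R_\beta T$ for $\beta\le\alpha$ and by covariance of $\times$, $\mathsf{arr}$ and $\mathsf{immut}_\alpha$.

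The operands of an instruction must be distinct and active, and its results get new names. The rules for lifetimes are those of COR.

- $\mathsf{intro}\,\alpha$ adds a local lifetime below all lifetime parameters.
- $\alpha\le\beta$ orders two local lifetimes.
- $\mathsf{borrow}_\alpha\,x$ requires $\alpha$ to be local and below every lifetime in the type of $x$.
- $\mathsf{now}\,\alpha$ removes a local lifetime and reactivates the variables frozen until it. No other lifetime may be below $\alpha$, and no type in the context may mention $\alpha$.
- A call must satisfy the callee's lifetime constraints.
- At $\mathsf{return}\,x$, no other variable and no local lifetime may remain.

We write $n$ for the size of the annotated program, with coefficients in binary. Let $k$ and $q$ be the largest numbers of lifetimes and of key variables in one context. Let $d$ be the largest number of $\mathsf{mut}$ and $\mathsf{arr}$ constructors on a branch of a type.

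### 2.3 Runs and Postconditions

Fix $N$. A *situation* $s=(L,\kappa)$ is a label with a valuation of its key variables in $[N]$. Each situation offers *options*, and each option specifies a list of child situations.

A return offers one option, with no children. A non-deterministic jump offers two options, $\mathsf{pick}$ offers $N$, and a blocked instruction offers none. Every other statement offers one. The last child, called the *continuation*, is the next situation in the same function. For a call it is preceded by the callee's entry situation, and for $\mathsf{par}$ by the $N$ entry situations.

A *run* from $s$ is a finite tree with root $s$ in which every node has chosen an option and has the corresponding children. A single node has height 1.

A run $\rho$ from the entry of `main` fixes all branches and keys. Executing its instructions on a heap, with references as addresses, gives a result $\mathrm{out}(\rho)\in\mathbb Z^m$. Appendix A defines this execution through the heap semantics of COR.

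A *postcondition* is a polynomial $p\in\mathbb Q[X_1,\dots,X_m]$ such that $p(\mathrm{out}(\rho))=0$ for every $N\ge1$ and every run $\rho$ of `main`.

## 3 Network Representation of Runs

We turn each run into a weighted directed graph (§3.1), bound how often a path can visit a node of the run (§3.2), and show that the paths compute the result (§3.3).

### 3.1 Translation from Runs to Networks

**Ports.** Let $\mathsf{res}$ be a special variable for the result of the current function. A *component* is a variable followed by a sequence of steps that fits its type:

- $.0$ or $.1$ into a pair, and $[j]$ with $j\in[N]$ into an array;
- $.{*}$ to the current target of a reference;
- $.{\circ}$ to the prophecy of a mutable reference that is not below a shared reference.

A *leaf* is a component of type $\mathsf{int}$. The *ports* of a label are the leaves of its variables, the leaves of $\mathsf{res}$, and an extra port $\mathbf 1$. We treat $\mathbf 1$ as an active integer variable with value 1. Every node of a run has its own copy of the ports of its label. These are the vertices of the network.

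**Links.** For components $u,v$ of the same shape, we define two sets of edges of weight 1.

The link $u\Leftarrow v$ has an edge from $v.\ell$ to $u.\ell$ for every $\circ$-free sequence $\ell$ of steps that leads to a leaf.

The link $u\leftarrow v$ is defined by recursion on the type. For integers and shared references it is $u\Leftarrow v$. For pairs and arrays it is taken componentwise. For mutable references it consists of

$$u.{*}\leftarrow v.{*}\qquad\text{and}\qquad v.{\circ}\leftarrow u.{\circ}.$$

The direction is reversed in the prophecy.

**Gadgets.** Each node $\nu$ contributes a *gadget*, which is a set of edges among its own ports and those of its children. Table 2 lists them. Unmarked names belong to $\nu$, primed names to its continuation, and names with a superscript to a callee.

**Table 2.** Gadgets, numbered as in Table 1.

| | Edges |
|---|---|
| 1 | $\mathbf 1\to y'$ of weight $c_0$, and $x_t\to y'$ of weight $c_t$ |
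| 2 | $x[j]\to y'$ of weight 1, for all $j$ |
| 3, 4 | $y'\Leftarrow x$ and $y'\Leftarrow x.{*}$, respectively |
| 5, 6, 7 | $y'\leftarrow x$, $\ y'.t\leftarrow x_t$ and $y_t'\leftarrow x.t$, respectively |
| 8 | $y'.{*}\leftarrow x$; $\ x'\leftarrow y'.{\circ}$ |
| 9 | $y'.{*}\Leftarrow x.{*}$; $\ x.{\circ}\leftarrow x.{*}$ |
| 10, mutable | $y_t'.{*}\leftarrow x.{*}.t$; $\ x.{\circ}.t\leftarrow y_t'.{\circ}$ |
| 11, mutable | $y'.{*}\leftarrow x.{*}.{*}$; $\ x.{\circ}.{*}\leftarrow y'.{\circ}$; $\ x.{*}.{\circ}\leftarrow x.{\circ}.{\circ}$ |
| 12, mutable | $y_t'.{*}\leftarrow x.{*}[\kappa(i_t)]$; $\ x.{\circ}[\kappa(i_t)]\leftarrow y_t'.{\circ}$; $\ x.{\circ}[j]\leftarrow x.{*}[j]$ for all other $j$ |
| 10, 11, 12, shared | $y_t'.{*}\Leftarrow x.{*}.t$, $\ y'.{*}\Leftarrow x.{*}.{*}$ and $y_t'.{*}\Leftarrow x.{*}[\kappa(i_t)]$, respectively |
| 13 | $y'[j].{*}\leftarrow x.{*}[j]$; $\ x.{\circ}[j]\leftarrow y'[j].{\circ}$, for all $j$ |
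| 14 | $x'.{*}\leftarrow y.{*}$; $\ y'.{*}\leftarrow x.{*}$; $\ x.{\circ}\leftarrow x'.{\circ}$; $\ y.{\circ}\leftarrow y'.{\circ}$ |
| 15 | $u.{\circ}\leftarrow u.{*}$ for each mutable reference $u$ in $x$ that is below no other reference |
| 16 | $\bar x^{0}\leftarrow\bar x$; $\ \mathbf 1^{0}\leftarrow\mathbf 1$; $\ y'\leftarrow\mathsf{res}^{0}$ |
| 17 | $\bar z^{j}\Leftarrow\bar z$; $\ \bar x^{j}\leftarrow\bar x[j]$; $\ \mathbf 1^{j}\leftarrow\mathbf 1$; $\ y'[j]\leftarrow\mathsf{res}^{j}$, for all $j$ |

The gadget of $\mathsf{return}\,x$ is $\mathsf{res}\leftarrow x$. Every other gadget also contains *frame links*. These are $\mathsf{res}\leftarrow\mathsf{res}'$, and $x'\leftarrow x$ for each variable $x$ of both contexts, including $\mathbf 1$, whose primed copy is not mentioned in its row. Branches and row 18 have only frame links.

Call a component *supplied* in the gadget of $\nu$ in either of two cases:

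- it has an even number of $\circ$ steps and belongs to an ordinary variable of $\nu$ or to a child's $\mathsf{res}$;
- it has an odd number and belongs to the $\mathsf{res}$ of $\nu$ or to a child's ordinary variable.

Call it *demanded* otherwise. A port of a non-root node occurs in two gadgets. It is supplied in one and demanded in the other.

**Lemma 1 (Orientation).** *Every edge of a gadget goes from a supplied port to a demanded port. Every demanded port, other than the result of row 1 or 2, has exactly one incoming edge.*

*Proof.* In every link the left side is demanded and the right side is supplied. The recursion defining $\leftarrow$ preserves this, since a $\circ$ step exchanges both the two roles and the two sides. By inspection of Table 2, every demanded leaf other than the stated exceptions lies in exactly one component that is the left side of a link or the right side of a $\leftarrow$. That link gives it one edge. Here we use that the left side of a $\Leftarrow$ has only $\circ$-free leaves. ∎

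### 3.2 Dates and Crossings

The *stamp* of a port consists of a tag and a sequence. The tag says whether its variable is active, frozen until $\alpha$, or $\mathsf{res}$. The sequence lists the lifetime variables of the references at which the port takes a $\circ$ step. Each label has at most

$$w=(k+2)(k+1)^d$$

stamps. This number does not depend on $N$ or on the number of variables.

**Lemma 2 (Crossing Lemma).** *The network of a run from any situation is acyclic. A path in it contains at most one port of each stamp at each node, and hence at most $w$ ports of each node.*

*Proof.* We construct a date that increases along every edge.

*Times.* Traverse the run depth first, numbering the events of entering and leaving nodes $2,4,6,\dots$. Let $o(\nu)$ and $c(\nu)$ be the times of entering and leaving $\nu$. Let $M$ be an odd number larger than all these times.

Every lifetime $\alpha$ in scope at $\nu$ gets an odd *end* $e_\nu(\alpha)$. If $\alpha$ is local, follow continuations from $\nu$ to the first node $\nu_1$ that executes $\mathsf{now}\,\alpha$, and put $e_\nu(\alpha)=o(\nu_1)+1$. This node exists by the rule for return. A parameter inherits the end of the lifetime passed for it. Parameters of the root activation end at $M$. Omitting the subscript, we have

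$$e(\alpha)\ge o(\nu)+1,\qquad\qquad \alpha\le\beta\ \Longrightarrow\ e(\alpha)\le e(\beta).\tag{1}$$

Indeed, a lifetime passed to a call is still in scope when the call returns, so a parameter ends after all times of its activation. This gives the inequality, and also the implication for local $\alpha$ and parameter $\beta$. For distinct local $\alpha\le\beta$, the instruction $\mathsf{now}\,\beta$ is forbidden while $\alpha$ is in scope. For two parameters, use the rule for calls and induction on the call depth. A parameter is never below a local lifetime.

*Dates.* Put $\varepsilon=1/(M+1)$. At a node $\nu$, define

$$
\begin{aligned}
\tau(x)&=o(\nu) &&\text{if $x$ is active,}\\
\tau(x)&=e(\alpha)+\varepsilon\,o(\nu) &&\text{if $x$ is frozen until $\alpha$,}\\
\tau(\mathsf{res})&=c(\nu),\\
\tau(u.{\circ})&=e(\alpha)-\varepsilon\,\tau(u) &&\text{if $u$ has type }\mathsf{mut}_\alpha T.
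\end{aligned}
$$

All other steps preserve the date. By induction, all dates lie in $(0,M+1)$. In particular,

$$e(\alpha)-1<\tau(u.{\circ})<e(\alpha).\tag{2}$$

*One comparison suffices for each link.* In every link $u\leftarrow v$, the type of $v$ is a subtype of that of $u$ once lifetimes are replaced by their ends. This follows from (1). We claim that if $\tau(v)<\tau(u)$, then all edges of the link increase the date. The corresponding claim for $u\Leftarrow v$ is immediate.

We use induction on the type. The only nontrivial case is $v:\mathsf{mut}_\alpha T$ and $u:\mathsf{mut}_\beta T$ with $e(\beta)\le e(\alpha)$. Here $\tau(v.{*})<\tau(u.{*})$, and

$$\tau(u.{\circ})=e(\beta)-\varepsilon\tau(u)<e(\alpha)-\varepsilon\tau(v)=\tau(v.{\circ}).$$

So the induction hypothesis applies to both parts of the link.

*The comparisons.* Write $o=o(\nu)$, and let $o'>o$ be the entering time of the continuation. Every link, and every edge of rows 1 and 2, falls under one of the following cases.

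1. It goes from a $\circ$-free component of an active variable of $\nu$ to such a component of a child. The child is entered later.
2. It is $\mathsf{res}\leftarrow\mathsf{res}'$, $\mathsf{res}\leftarrow x$ or $y'\leftarrow\mathsf{res}^0$, or its analogue in row 17. The traversal order gives the inequality.
3. It is the frame link of a frozen variable. If the variable stays frozen, use $e(\alpha)+\varepsilon o<e(\alpha)+\varepsilon o'$. If it is reactivated, use $e(\alpha)+\varepsilon o<e(\alpha)+1=o'$.
4. It is $x'\leftarrow y'.{\circ}$ in row 8. Here $e(\alpha)-\varepsilon o'<e(\alpha)+\varepsilon o'$.
5. It goes from a current value to the corresponding prophecy, in row 9, 12 or 15. By (1) and (2), $o<e(\alpha)-\varepsilon o$.
6. It goes from a primed prophecy to an unprimed one, in rows 10–14. Both have the same lifetime, and $e(\alpha)-\varepsilon o'<e(\alpha)-\varepsilon o$.
7. It is $x.{*}.{\circ}\leftarrow x.{\circ}.{\circ}$ in row 11. By the inequality of case 5,
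$$e(\beta)-\varepsilon\bigl(e(\alpha)-\varepsilon o\bigr)<e(\beta)-\varepsilon o.$$

Thus dates increase strictly along every path. Two ports of one node with the same stamp have the same date, so no path contains both. ∎

**Example 1.** Suppose an array $a$ is borrowed as $p$, a callee increments one element through $p$, and the lifetime then ends. The path from the old $a[j]$ to the new $a[j]$ visits the call node three times. It enters the call through $p.{*}[j]$, comes back through $p.{\circ}[j]$, and goes forward again through the frozen $a[j]$. The three dates are $o$, $e(\alpha)-\varepsilon o$ and $e(\alpha)+\varepsilon o$.

### 3.3 Correctness of the Representation

We use the following published result.

**Fact** ([21, Theorem 1]). *Let $f$ be a function without lifetime parameters in a well-typed COR program. Its input–output relation under the heap semantics equals the relation assigned to its entry predicate by the least model of the program's CHC representation.*

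The weight of a set of edges is the product of their weights.

**Lemma 3 (Path Sums).** *For a run $\rho$ of `main`, the $t$-th entry of $\mathrm{out}(\rho)$ is the sum of the weights of the paths from the root's port $\mathbf 1$ to the root's $t$-th result port $\mathsf{res}_t$.*

*Proof.* Appendix A expands $\rho$ into a branch-free COR program that returns $\mathrm{out}(\rho)$. By the Fact, its clauses have a derivation with this result. The derivation assigns an integer to every port. As checked in the appendix, the two ends of every edge of a link get the same value, and the results of rows 1 and 2 get the stated sums.

By Lemma 1, the value of every port other than the root's $\mathbf 1$ is therefore the weighted sum of the values of its predecessors. The network is acyclic, so repeated substitution gives the claim. ∎

## 4 Deciding Postconditions

Fix a degree bound $D\ge1$. The *shape* of a port is obtained by erasing its keys. A label has at most $P=2^dn+1$ port shapes, and a port has at most $d$ keys. Put

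$$C=q+1+8Dw(d+1),\qquad H=n\,(P+1)^{2Dw}(2C)^{2C}.$$

Neither number depends on $N$. The *pattern* of a list of keys records which of its entries are equal.

### 4.1 Summaries of Runs

A *state* of a label is a set of its ports with at most one port of each stamp.

Consider a situation with a chosen option that has $r$ children. Let $A$ be a state of its label, and let $B_1,\dots,B_r$ be states of the children. Consider the sets of gadget edges that touch every port of $A,B_1,\dots,B_r$ exactly once and touch no other port. Let $\theta(A;B_1,\dots,B_r)$ be the sum of their weights.

The *summary* of a run $\rho$ with immediate subruns $\rho_1,\dots,\rho_r$ is the vector

$$\mu_\rho(A)=\sum_{B_1,\dots,B_r}\theta(A;B_1,\dots,B_r)\prod_{j=1}^r\mu_{\rho_j}(B_j).\tag{3}$$

**Lemma 4 (Summaries).** *Every run satisfies $\mu_\rho(\varnothing)=1$. For a run of `main`, the $t$-th entry of $\mathrm{out}(\rho)$ is $\mu_\rho(\{\mathbf 1,\mathsf{res}_t\})$.*

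*Proof.* Unfolding (3) gives the sum of the weights of all edge sets $E$ with these properties:

- each root port in $A$ meets one edge of $E$, and the other root ports meet none;
- each non-root port meets either no edge of $E$ or one edge in each of its two gadgets;
- the ports that $E$ meets at any one node form a state.

By Lemma 1, a non-root port met by $E$ has one incoming and one outgoing edge. Since the network is acyclic, $E$ is empty when $A=\varnothing$. For the same reason, $E$ is a single path from $\mathbf 1$ to $\mathsf{res}_t$ when $A=\{\mathbf 1,\mathsf{res}_t\}$.

Conversely, every such path has the first two properties, and it has the third by Lemma 2. Now apply Lemma 3. ∎

Let $v_\rho$ be the vector indexed by $D$-tuples of states with

$$v_\rho(A_1,\dots,A_D)=\mu_\rho(A_1)\cdots\mu_\rho(A_D).$$

We use three properties of these vectors.

1. For a fixed option at the root, $v_\rho$ is a multilinear function of $v_{\rho_1},\dots,v_{\rho_r}$. This follows by multiplying $D$ copies of (3).
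2. For $\deg p\le D$, the number $p(\mathrm{out}(\rho))$ is a linear function of $v_\rho$. This follows from Lemma 4, using $\varnothing$ to pad monomials of lower degree.
3. A permutation $\sigma$ of $[N]$ acts on situations, ports and runs. It renames keys and permutes the callees of every $\mathsf{par}$ node. It maps gadgets to gadgets, so $\mu_{\sigma\rho}(\sigma A)=\mu_\rho(A)$, and likewise for $v$.

### 4.2 A Height Bound for All Lengths

**Lemma 5 (Height Bound).** *For every $N$ and every situation $s$, the vectors $v_\rho$ of runs from $s$ are spanned by those of runs of height at most $H$.*

*Proof.* Fix $N$. Let $U^h(s)$ be the rational span of the vectors of runs from $s$ of height at most $h$, so that $U^0(s)=0$. By multilinearity, the family $U^h$ determines the family $U^{h+1}$. Hence the increasing sequence $U^0,U^1,\dots$ is constant once two consecutive families agree.

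For a label $L$, let $W_L$ be the rational vector space whose basis consists of the tuples $(\kappa,A_1,\dots,A_D)$. The symmetric group on $[N]$ permutes this basis. By property 3, the space $\bigoplus_\kappa U^h(L,\kappa)$ is an invariant subspace of $W_L$.

By Maschke's theorem, $W_L$ is a direct sum of irreducible subspaces, say $\ell_L$ of them. A chain of invariant subspaces has at most $\ell_L$ strict steps. The projections onto these summands are linearly independent and commute with the group. A matrix commutes with the group exactly when it is constant on orbits of pairs of basis elements. So $\ell_L$ is at most the number of these orbits.

An orbit is determined by the port shapes in $2D$ states and the pattern of at most $2(q+Dwd)\le2C$ keys. Therefore

$$\ell_L\le(P+1)^{2Dw}(2C)^{2C}.$$

Summing over labels, the sequence has at most $H$ strict steps. ∎

A run of height $H$ can still contain many nodes and use all $N$ keys. We therefore average over these runs instead of enumerating them.

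### 4.3 Moments as Rational Functions of the Length

Call a situation *$h$-live* if it has a run of height at most $h$. From an $h$-live situation, generate a random run as follows. Choose uniformly among the options whose children are all $(h-1)$-live. Then generate the subruns independently, with bound $h-1$. Every run of height at most $h$ has positive probability.

For an $h$-live $s$ and a $2D$-tuple $\bar A$ of states, put

$$G^h_N(s,\bar A)=\mathbb E\Bigl[\prod_{l=1}^{2D}\mu_\rho(A_l)\Bigr].$$

The distribution respects permutations of keys. For fixed $h$ and $N$, this value therefore depends only on the label, the port shapes, and the pattern of the keys in $(s,\bar A)$. We call these data the *class* of $(s,\bar A)$.

**Lemma 6 (Moments).** *In time $(PC)^{O(C)}$ one can construct the following arithmetic circuits, with gates $+,-,\times,\div$:*

- *for each $N<C$, a circuit computing $G^H_N$ on all $H$-live classes;*
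- *one circuit with input $N$ that does so for all $N\ge C$.*

*No division by zero occurs for these values of $N$. Liveness can be computed within the same time bound and does not depend on $N$ for $N\ge C$.*

*Proof.* Liveness of $(L,\kappa)$ depends only on $L$ and the pattern of $\kappa$, and is computed by induction on $h$. The length matters only at $\mathsf{pick}$ and $\mathsf{par}$, through the possible patterns of $(\kappa,j)$ for $j\in[N]$. These are the same for all $N>q$.

Let $Z$ be the number of available options at $s$. By (3) and independence,

$$
G^h_N(s,\bar A)=\frac1Z\sum_{\text{options}}\ \sum_{\bar B_1,\dots,\bar B_r}\ \prod_{l=1}^{2D}\theta(A_l;B_{1,l},\dots,B_{r,l})\ \prod_{j=1}^{r}G^{h-1}_N(s_j,\bar B_j).\tag{4}
$$

Here the outer sum ranges over the available options, and $s_1,\dots,s_r$ are their children. We rewrite (4) so that its number of terms is independent of $N$.

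*Few callees matter.* If $\bar B_j$ consists of empty states, its factor is 1 by Lemma 4. In a $\mathsf{par}$ gadget, every edge has an endpoint at the node itself or at its continuation. So an edge set counted by $\theta$ has at most $2w$ edges. In a nonzero term of (4), the states of all callees together thus contain at most $4Dw$ ports.

For $\mathsf{par}$, we can therefore sum over $u\le4Dw$, over lists of $u$ distinct callees, and over tuples $\bar B_j$ for these callees that are not entirely empty. We divide the contribution of each $u$ by $u!$ and omit all other callees. Other statements have at most two children.

*Few keys matter.* Each remaining term involves at most $8Dw$ ports, including those of $\bar A$. It is specified by key-free data, for which there are $(PC)^{O(C)}$ choices, and by a list of at most $C$ keys. The list contains the values of $\kappa$, the picked key if there is one, the indices of the listed callees, and the keys of the ports.

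By Table 2, the edges among these ports and their weights are determined by the key-free data and the pattern of the list. They do not depend on $N$. The same data determine the classes of the pairs $(s_j,\bar B_j)$.

We can thus group the terms by pattern. Suppose that $(s,\bar A)$ contains $b$ distinct keys and that the pattern calls for $a$ further distinct keys. The number of lists with this pattern is

$$(N-b)(N-b-1)\cdots(N-b-a+1).$$

For $N\ge C$ all patterns occur. Moreover, $Z$ is either a positive constant or, at a $\mathsf{pick}$ that allows new keys, $N$ minus a constant that is at most $q$. So (4) becomes one expression in $N$ and the values $G_N^{h-1}$, valid for all $N\ge C$. For each $N<C$ we obtain an expression in the same way, omitting the patterns that need more than $N$ keys.

There are $(PC)^{O(C)}$ classes, and each expression can be built in time $(PC)^{O(C)}$. Connecting $H$ layers of these expressions gives the circuits. ∎

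### 4.4 The Decidability Theorem

*Arithmetic circuit identity testing* (ACIT) asks whether a division-free circuit over $\mathbb Z$ computes the zero polynomial. It is in coRP [11], and it is polynomial-time equivalent to its restriction to circuits without variables [1].

**Theorem 1 (Exact Postconditions).** *The following hold for the programs of §2.*

*(a) Given a program and $D$, one can compute a basis of its postconditions of degree at most $D$. In particular, it is decidable whether a given polynomial is a postcondition.*

*(b) Fix bounds on $k,q,d$ and a degree bound $D\ge1$. Deciding whether a given polynomial is a postcondition is polynomial-time equivalent to ACIT, and is in coRP. Hardness holds already without references or arrays.*

*(c) Fix bounds on $k,q,d$. If all coefficients of the program are non-negative, one can decide in deterministic polynomial time whether a given result is always zero.*

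*Proof.* (a) Let $\Gamma_N$ be the matrix indexed by monomials of degree at most $D$ with entries

$$\Gamma_N(f,g)=\mathbb E\bigl[f(\mathrm{out}(\rho))\,g(\mathrm{out}(\rho))\bigr],$$

where $\rho$ is a random run of `main` with height bound $H$. Put $\Gamma_N=0$ if the entry of `main` is not $H$-live. By Lemma 4, the entries are among the values computed in Lemma 6.

Identify $p$ with its coefficient vector. By Lemma 5 and property 2, $p$ vanishes on all runs for length $N$ exactly when it vanishes on those of height at most $H$. All of these have positive probability, so this is equivalent to

$$p^{\mathsf T}\Gamma_N\,p=\mathbb E\bigl[p(\mathrm{out}(\rho))^2\bigr]=0.$$

Since $\Gamma_N$ is positive semidefinite, it is also equivalent to $\Gamma_Np=0$.

Evaluate the last circuit of Lemma 6 over $\mathbb Q(Y)$, with an indeterminate $Y$ as input. This gives a matrix $\Gamma(Y)$ with $\Gamma(N)=\Gamma_N$ for all $N\ge C$. A rational function with infinitely many zeros is zero. Hence $p$ is a postcondition exactly when

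$$\Gamma_1p=\dots=\Gamma_{C-1}p=0\qquad\text{and}\qquad\Gamma(Y)\,p=0.$$

Clearing denominators and comparing coefficients of $Y$ gives a finite linear system over $\mathbb Q$.

(b) Under the bounds, $C$ is constant and the circuits have polynomial size. Extend them to compute $p^{\mathsf T}\Gamma_Np$ for $N<C$, and $p^{\mathsf T}\Gamma(Y)p$. Remove divisions by carrying a numerator and a denominator at every gate. Then $p$ is a postcondition exactly when the sum of the squares of these $C$ numerators is the zero polynomial.

Conversely, take a variable-free circuit. For each gate $g$, define a function $f_g$ that multiplies its integer argument by the value of $g$. A constant gate uses row 1. A sum or difference gate calls two functions on copies of its argument and combines the results. A product gate composes two calls. Let `main` apply the function of the output gate to 1. Then $X_1$ is a postcondition exactly when the circuit evaluates to zero.

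(c) Take $D=1$. All terms of (4) are non-negative, so it suffices to record which values are positive. For $N\ge C$, all multiplicities in the proof of Lemma 6 are positive, and the answer does not depend on $N$. We can thus test whether $\Gamma_N(X_t,X_t)>0$ for some $N\le C$ by Boolean evaluation. ∎

Part (c) gives exact taint analysis for explicit data flow. Replace tainted sources by 1, other constants by 0, and every arithmetic operation by the sum of its operands.

### 4.5 Examples

**Example 2.** Create an array $a$ of zeros, pick $i$, and increment $a[i]$ through a reference. Then pick $j$ and return $(a[j],\mathsf{sum}\,a)$. The first result is 1 with probability $1/N$ and is 0 otherwise. On the monomials $1,X_1,X_2$ we get

$$\Gamma_N=\begin{pmatrix}1&1/N&1\\ 1/N&1/N&1/N\\ 1&1/N&1\end{pmatrix}.$$

The common kernel is spanned by $X_2-1$. The polynomial $X_1-1$ lies in the kernel only for $N=1$.

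**Example 3.** The function `scatter` of §1 uses $\mathsf{each}$, a loop that swaps two elements when their keys differ, and a final $\mathsf{par}$. Let `main` generate arbitrary arrays and return the old sum of `xs`, the sum of `ys`, and the new sum of `xs`. Its postconditions of degree at most one are the multiples of $X_3-X_1-X_2$.

The language also expresses array versions of the benchmarks `inc-some`, `inc-some/2` and `inc-all` of [21]. They increment one, two or all elements, and the sum grows by $1$, $2$ or $N$. The original versions use lists and trees and are outside our language.

### 4.6 Discussions

**Several Lengths.** The proof extends to $r$ sorts of keys with independent lengths $N_1,\dots,N_r$. In Lemma 5, use the product of the symmetric groups. In Lemma 6, take patterns separately for each sort, and treat each length either as a constant below $C$ or as an indeterminate. This gives $C^r$ cases. The final argument still applies because a polynomial that vanishes on a product of infinite sets is zero.

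**Limits of the Language.** Several of our restrictions cannot simply be dropped. Equality guards on integers give undecidability even without pointers [22]. With zero and successor on keys, two key variables can serve as the counters of a Minsky machine. If keys can be stored in arrays, the construction of §5 works with keys in place of references.

We do not know whether Theorem 1 extends to loops that visit every key exactly once, in arbitrary order, while updating shared state. Growing vectors and closures are also not covered.

## 5 Undecidability without Ownership

We now allow mutable references to be copied, as one can copy C pointers or Rust's `&Cell` references.

**Theorem 2 (Aliasing).** *Declare every type copyable and keep all other rules of §2. Then it is undecidable whether `main` always returns zero. This holds for non-recursive programs with $k\le3$, $q\le1$ and $d\le3$ that use no key tests and no arithmetic except the constants 0 and 1.*

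*Proof.* We simulate a two-counter Minsky machine started with both counters zero.

The program creates an integer array $I$ and integer cells $Z$ and $U$, all zero. It borrows them for one lifetime, which lasts until just before the return. Let $z$ and $u$ be the references to $Z$ and $U$. A reference $\&I[i]$ is obtained by indexing a copy of the reference to $I$.

The program also creates an array $\mathit{next}$ filled with copies of $u$, which it accesses through short borrows. Each counter is a reference, initially a copy of $z$. An integer variable $\mathit{tok}$ starts at 1. Define

$$\mathrm{same}(p,p'):\qquad {*p}:=\mathit{tok};\quad \mathit{tok}:={*p'};\quad {*p}:=0.$$

Between uses of this macro, $Z$, $U$ and all cells of $I$ are zero. So the macro preserves $\mathit{tok}$ if $p$ and $p'$ are equal, and sets it to zero otherwise. Once zero, $\mathit{tok}$ stays zero. The operations on a counter $c$ are:

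$$
\begin{aligned}
\text{increment:}&\quad \mathsf{pick}\,i;\ \ \mathrm{same}(\mathit{next}[i],u);\ \ \mathit{next}[i]:=c;\ \ c:=\&I[i]\\
\text{decrement:}&\quad \mathsf{pick}\,i;\ \ \mathrm{same}(c,\&I[i]);\ \ c:=\mathit{next}[i]\\
\text{zero test:}&\quad \mathrm{same}(c,z)
\end{aligned}
$$

A conditional instruction of the machine becomes a non-deterministic choice between a zero test and a decrement. At the halting instruction, the program drops its references, ends the lifetime, drops the remaining data and returns $\mathit{tok}$. Besides the long lifetime, at most two short ones are in scope at once. The deepest type is $\mathsf{mut}\,\mathsf{arr}\,\mathsf{mut}\,\mathsf{int}$.

Regard $\mathit{next}[i]$ as the successor of the cell $I[i]$. As long as $\mathit{tok}=1$, a counter of value $a$ points to a cell from which exactly $a$ successor steps lead to $Z$. To see this, note that a counter never equals $u$. An increment therefore writes only to a slot that has never been written, and no existing chain changes. A decrement succeeds only on a positive counter, and a zero test only on a zero counter. Thus a run that returns 1 describes a halting computation.

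Conversely, take a halting computation, and let $N$ exceed its number of increments. Choosing an unused key for each increment and the matching key for each decrement gives a run that returns 1. ∎

With unique mutable references, the same question under the same bounds is decidable in polynomial time by Theorem 1(c).

## 6 Related Work

**Exact Analysis of Affine Programs.** Theorem 1 extends the postcondition part of the results of Karr [13] and Müller-Olm and Seidl [23] to unbounded memory with stored references. Hrushovski et al. [10] compute polynomial invariants of all degrees, for non-recursive affine programs with finitely many variables. We need a degree bound. Theorem 1(c) is a counterpart, for our language, of exact interprocedural dataflow analysis [28].

**Pointer Analysis.** Landi [16] and Ramalingam [27] prove that precise alias analysis is undecidable for programs with recursive data structures. Muth and Debray [24] prove hardness results for flow-sensitive analyses. Theorem 2 follows the style of these proofs. Its purpose is to isolate the copying of mutable references as the cause of undecidability in our language.

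**Verification for Rust.** The representation of references by prophecies, and its correctness, are due to RustHorn [21]. RustHornBelt [20] gives it a semantic foundation, and its treatment of prophecy resolution already excludes cyclic dependencies. Our addition is the bound on crossings in Lemma 2.

Creusot [7] and Thrust [25] use prophecies for deductive verification and refinement type inference. Lian and Wang [18] use them for resource bounds. Aeneas [9] uses backward functions instead. Flowistry [5] derives a sound approximation of information flow from ownership types. These systems handle many features that we omit, but they do not compute all valid equations. Kobayashi [15] uses ownership to obtain decidable reachability for a fragment of higher-order Boolean programs with references. We know of no earlier exact algorithm for numerical postconditions of recursive programs that store unboundedly many mutable references.

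**Symmetry and Weighted Automata.** Our keys are the scalarsets of Ip and Dill [12]. Arrays over such types are also studied in work on data independence [17]. Our states are a form of crossing sequence [8], and (3) is the recurrence of a weighted tree automaton.

The argument by increasing subspaces goes back to Schützenberger [29]. The closest precedent for Lemma 5 is the work of Bojańczyk, Klin and Moerman [2], who bound chains of equivariant subspaces to decide equivalence of weighted register automata on words. We work with trees and with all finite key sets, where sums over keys introduce $N$ itself.

Reducing equivalence to circuit identity testing through sums of squares is known for weighted automata [14, 19]. Treating the size of a symmetric group as an indeterminate is the idea behind Deligne's interpolation categories [6]. Lemma 2 is what makes these methods applicable to programs with references. Other approaches to arrays decide quantified verification conditions [3] or use abstraction to infer array invariants [4, 26].

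## 7 Conclusion

We have shown that equational postconditions are decidable for affine Rust programs with recursion, nested references and unordered arrays, and that copyable mutable references make the same problem undecidable. The reason is that lifetimes order the dependencies among prophecies. RustHorn's translation can discard lifetimes and remain correct. Keeping them bounds how often a dependency revisits a point of an execution, and this bound yields a decision procedure.

## A Expansion of a Run into COR

Fix $N$ and a run of `main`. Give every call in the run its own branch-free copy of the callee, and replace keys by their values. Represent $\mathsf{arr}\,T$ by an $N$-fold product. Represent a variable of type $T$ by a COR variable of type $\mathsf{own}\,T$. References are unboxed before an operation and boxed afterwards.

The instructions expand as follows.

- Rows 1 and 2 use constants, copying, pair destruction, addition and subtraction.
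- Rows 3–7 use COR's copying, subtyping, pairing and pair destruction.
- Rows 8–11 and 14 are COR's $\mathsf{mutbor}$, $\mathsf{immut}$, pair destruction on a reference, dereference and swap.
- Rows 12 and 13 split the reference into $N$ references. Row 12 drops those not selected, and row 13 collects all of them in a tuple.
- Row 15 takes the value apart into integers and references, and drops each.
- Row 16 is a call. Row 17 takes the arrays apart, makes $N$ calls with copies of $\bar z$, and collects the results.
- Lifetime instructions are unchanged.

The rules of §2.2 make this a well-typed COR program. It is deterministic up to the choice of addresses, and $\mathrm{out}(\rho)$ is its result. In §5 we use the same expansion and heap semantics, where copying a reference copies its address.

It remains to compare Table 2 with the clauses of [21, Appendix B]. Erase the boxes that represent $\mathsf{own}$, and write a mutable reference as $\langle x.{*},x.{\circ}\rangle$. The clauses impose the following equations.

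- Borrowing $x$ gives $y'=\langle x,a\rangle$ and $x'=a$ for a fresh $a$. This is row 8.
- Dropping or sharing a mutable reference forces $x.{\circ}=x.{*}$. Sharing retains the current value. These are rows 15 and 9.
- Splitting gives $y_t'=\langle x.{*}.t,\ x.{\circ}.t\rangle$. This is row 10. Together with dropping and pairing, it gives rows 12 and 13.
- Dereferencing a nested mutable reference forces $x=\langle\langle a,b\rangle,\langle c,b\rangle\rangle$ and gives $y'=\langle a,c\rangle$. This is row 11.
- Swapping exchanges the current values and keeps the prophecies. This is row 14.
- Calls equate arguments with parameters and the receiver with the callee's result. A return equates $\mathsf{res}$ with its operand.
- Arithmetic computes the stated sums. The remaining operations copy or rearrange components. Untouched variables and $\mathsf{res}$ keep their values.

RustHorn also records prophecies below shared references. We have no ports for these and ignore their values. On all other leaves, the equations above are those required in the proof of Lemma 3.
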